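# A Sharp Locality Threshold for Minimum-Norm Weight Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a ReLU network can be rescaled at its hidden units without altering its function. Saul (2023) gave parallel multiplicative updates that converge, for all finite $p,q\ge1$, to the rescaling of least $\ell_{p,q}$-norm. We determine how far any such procedure can be improved in the worst case, when units communicate only along nonzero weights and accuracy is required at every unit.

For layered networks with $L$ layers of weights, the answer changes abruptly at $(q/p-2)(L-2)=2$. Below this threshold, the balanced weights are well conditioned, and we give new updates that converge at the optimal exponential rate, regardless of width. At or above it, no fixed number of rounds has a smaller worst-case error than doing nothing. Strictly above it, even approximate balance requires $\Omega(n)$ rounds on networks of $n$ units, and an exponentially small relative change in one weight can change a balanced weight by a factor of two. These examples have many outputs and widely varying weights, but polynomial ill-conditioning persists when all nonzero weights lie in $[1,2]$. We also find the exact threshold and optimal rate for networks with skip connections. For these, even when $p=q$, the worst-case number of rounds is exponential in the depth.

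## 1 Introduction

A network with homogeneous activation functions has one redundant degree of freedom per hidden unit: its incoming weights may be multiplied, and its outgoing weights divided, by any positive number. A natural way to remove this redundancy, or *fix the gauge*, is to minimize a norm of the weights (Neyshabur et al., 2015; Stock et al., 2019). Saul (2023) studied the family

$$\|W\|_{p,q}=\Big(\sum_i\Big(\sum_j|W_{ij}|^p\Big)^{q/p}\Big)^{1/q},\tag{1}$$

where $W_{ij}$ is the weight from unit $j$ to unit $i$. In his procedure, MinNorm, each hidden unit repeatedly compares its incoming and outgoing weights and rescales itself. The procedure stops when every unit is nearly balanced. It went beyond earlier work by allowing $p\ne q$ and by allowing connections that skip layers.

MinNorm was proved to converge in all these cases, and in experiments its speed was attributed to the number of layers that an imbalance must cross. One might therefore hope for a guarantee that depends on the depth but not the width, either for MinNorm or for some better rule. This paper determines exactly when such a guarantee exists.

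### 1.1 A lesson from statistical physics

In a weakly coupled spin system, a local disturbance fades with distance (Dobrushin, 1970). Past a critical coupling it can be felt arbitrarily far away, and this transition can mark the limit of efficient computation (Weitz, 2006; Sly, 2010).

Weight balancing is a convex problem with a unique solution, yet it has a transition of the same kind. For layered networks with $L$ layers of weights, disturbances fade uniformly if and only if

$$\boxed{\Big(\frac qp-2\Big)(L-2)<2.}\tag{2}$$

Our first contribution covers this regime and its analogue for skip connections. We give multiplicative updates that keep two factors per unit. They contract at a rate independent of the width and the weights (Theorem 2.1).

### 1.2 From stability to amplification

The transition originates at the output units, which cannot be rescaled. When $q>p$, enlarging one weight into an output raises the marginal cost of the others. A neighboring hidden unit responds by shrinking its outgoing weights, and this disturbs a second output. If each response exceeds its cause, the disturbance grows as it travels *across* the network.

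Our second contribution turns this mechanism into lower bounds for every local algorithm. When inequality (2) is strictly reversed, repairing one unbalanced unit can take a number of rounds linear in the size of the network (Theorem 3.1). This already happens for the $\ell_{1,5}$-norm with two hidden layers. We also determine the best worst-case rate for all $p$, $q$ and $L$, with and without skip connections (Theorem 3.3). In particular, balancing is local at every depth exactly when $q\le2p$.

Section 2 develops the updates, section 3 proves the lower bounds, and section 4 discusses their scope.

## 2 Gauge fixing below the threshold

Sections 2.1 and 2.2 set up the problem and state the convergence theorem. Section 2.3 identifies the fixed points, section 2.4 reviews earlier updates, and section 2.5 gives the proof.

### 2.1 Preliminaries

Fix $1\le p,q<\infty$ and $L\ge2$, and put $s=q/p$ and $\theta=q/(p+q)$. For vectors, $\|\cdot\|$ denotes the maximum norm.

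The *edges* of a network are its nonzero weights. In a network of *depth* $L$, every unit has a height in $\{0,\dots,L\}$, and every edge leads to a greater height. Inputs have height $0$, outputs have height $L$, and the other units are hidden. Every non-input unit has an incoming edge, and every hidden unit has an outgoing edge.

We consider two classes. The *general* class contains all such networks. The *layered* class contains those in which every edge raises the height by one. Neither class limits the number of units at any height.

A *gauge* is a vector $x$ that vanishes on inputs and outputs. It rescales the weights to $W^x_{ij}=W_{ij}e^{x_i-x_j}$. Biases do not enter eq. (1), so we ignore them. Following Saul (2023), define

$$\rho_i=\Big(\sum_j|W_{ij}|^p\Big)^{s},\qquad V_{ij}=\rho_i\,\frac{|W_{ij}|^p}{\sum_k|W_{ik}|^p}.\tag{3}$$

We call $V_{ij}$ the *flow* on the edge $j\to i$. The *imbalance* of a hidden unit is the log-ratio of its outflow to its inflow:

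$$R_i(W)=\log\frac{\sum_kV_{ki}}{\rho_i}.\tag{4}$$

A network is *$\delta$-balanced* if $\|R\|\le\delta$, and *balanced* if $R=0$. MinNorm rescales unit $i$ by $\exp\big(R_i/(4\max(p,q))\big)$ and stops when all these factors are near one. Its stopping test is thus a test of $\delta$-balance.

We use three facts from Saul (2023, Lemmas 2.3 and 2.5 and their proofs). The function $x\mapsto q^{-1}\|W^x\|_{p,q}^q$ is convex. It attains its minimum. Its derivative in $x_i$ is $\rho_i-\sum_kV_{ki}$, evaluated at $W^x$.

The convexity is strict. Along any line, take a lowest hidden unit whose coordinate varies; its term $\rho_i$ is then a nonconstant exponential. Hence there is a unique minimizer $x^*=x^*(W)$, and it is the only gauge that balances $W$.

Call $W'$ an *$\eta$-perturbation* of $W$ if it has the same edges and $e^{-\eta}\le|W'_{ij}/W_{ij}|\le e^\eta$ on each. Such a perturbation changes $\log\rho_i$ by at most $q\eta$ and $\log V_{ki}$ by at most $(p+|q-p|)\eta$. Therefore

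$$\|R(W')-R(W)\|\le2\max(p,q)\,\eta.\tag{5}$$

Our model of computation is that of Linial (1992). A *$T$-round local algorithm* returns a gauge $\hat x$. Each $\hat x_i$ may depend arbitrarily on the whole graph and on the weights incident to units within distance $T$ of $i$, ignoring edge directions. Memory, momentum and local step-size rules are all allowed. One MinNorm update costs at most two rounds, and a sweep through the layers costs $O(L)$.

### 2.2 Two-factor multiplicative updates

Our procedure keeps a rescaling factor $a_i$ and a second factor $c_i$, which measures the marginal cost of the weights entering unit $i$.

> **Algorithm 1.** Write $\alpha_i=\big(\sum_j|W_{ij}/a_j|^p\big)^{1/p}$ and $\beta_i=\big(\sum_k|W_{ki}c_k|^p\big)^{1/p}$.
>
> 1. Set $a_i=1$ at all units. Then set $c_i=\alpha_i^{s-1}$ at all non-input units.
> 2. Repeat $T$ times, updating all units simultaneously:
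>    - at hidden units, $a_i\leftarrow\beta_i^{1-\theta}/\alpha_i^{\theta}$ and $c_i\leftarrow\beta_i^{\theta}/\alpha_i^{1-\theta}$;
>    - at output units, $c_i\leftarrow\alpha_i^{s-1}$.
> 3. Return the gauge $x^{(T)}=\log a$.

This is a $T$-round local algorithm. Its behavior is governed by the *gain*

$$\Gamma=\begin{cases}|s-1|\,\dfrac{L-1}{L-1+s}&\text{for the layered class},\\[2mm] |s-1|\,(1-\theta^{L-1})&\text{for the general class}.\end{cases}\tag{6}$$

For the layered class, $\Gamma<1$ is equivalent to eq. (2). For both classes, $\Gamma<1$ whenever $s\le2$, and $\Gamma\to|s-1|$ as $L\to\infty$. With two hidden layers ($L=3$), the critical ratio $q/p$ is $4$ for layered networks and $(3+\sqrt{17})/2$ for general ones.

**Theorem 2.1 (Convergence and Stability).** *Fix either class and suppose $\Gamma<1$. There are constants $C$ and $\lambda<1$, depending only on $p,q,L$, such that every network $W$ in the class satisfies:*

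*(a) $\|x^{(T)}-x^*\|\le C\lambda^T\|x^*\|$;*

*(b) $\|x^*\|\le C\|R(W)\|$;*

*(c) $\|x^*(W')-x^*(W)\|\le C\eta$ for every $\eta$-perturbation $W'$ of $W$.*

*In particular, Algorithm 1 reaches $\delta$-balance in $O(\log(2+\|R(W)\|/\delta))$ rounds.*

Before proving the theorem, we explain why the updates solve the right problem.

### 2.3 Analysis of fixed points

Put $x=\log a$ and $y=\log c$, and define

$$A_i=-\frac1p\log\sum_j|W_{ij}|^pe^{-px_j},\qquad B_i=\frac1p\log\sum_k|W_{ki}|^pe^{py_k}.\tag{7}$$

One update is the map $\Phi:(x,y)\mapsto(x',y')$ given by

$$\begin{aligned}x_i'&=\theta A_i+(1-\theta)B_i,\qquad y_i'=(1-\theta)A_i+\theta B_i&&\text{at hidden units},\\ y_i'&=(1-s)A_i&&\text{at outputs}.\end{aligned}\tag{8}$$

**Proposition 2.2 (Unique Fixed Point).** *For all $p$ and $q$, the map $\Phi$ has exactly one fixed point. It is given by $x=x^*$ and*

$$y_i=x_i+(s-1)(x_i-A_i).\tag{9}$$

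*Proof.* At a hidden unit where the fixed-point equation for $x_i$ holds, the equation for $y_i$ is equivalent to eq. (9), by substitution of $\theta=s/(s+1)$. At an output, where $x_i=0$, the equation for $y_i$ is eq. (9) itself.

Now suppose eq. (9) holds at all non-input units. The network $W^x$ then has $\rho_i=e^{q(x_i-A_i)}$ and $V_{ki}=|W_{ki}|^pe^{p(y_k-x_i)}$. Thus

$$R_i(W^x)=p(B_i-x_i)-q(x_i-A_i)=(p+q)(x_i'-x_i).\tag{10}$$

So the equations for $x$ hold exactly when $W^x$ is balanced. ∎

At hidden units, eq. (8) takes averages of increasing functions. Only the rule at the outputs can enlarge an error.

### 2.4 Relation to previous work

When $p=q$ we have $y=x$, and eq. (8) is the ENorm update of Stock et al. (2019), applied at all units at once. Once inputs and outputs are merged into one vertex, this case is an instance of matrix balancing (Osborne, 1960).

For Osborne's iteration, Ostrovsky et al. (2017a) proved upper and lower bounds, and Cai et al. (2025) proved a near-linear running time for an aggregate measure of balance. Ostrovsky et al. (2017b) obtained balance at every index in polynomial time. Leroy et al. (2026) gave a convergent method for reaching prescribed Euclidean balances on acyclic networks. All these results concern unmixed norms, for which $\Gamma=0$. For $p\ne q$, the best guarantee we know of is Saul's convergence theorem, which gives no rate.

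Our proof bounds the errors by a small monotone map and studies its Perron root. This technique comes from nonlinear Perron–Frobenius theory (Lemmens & Nussbaum, 2012; Gautier et al., 2019). A similar contraction argument yields the condition $p<4$ in the iteration for Lewis weights (Cohen & Peng, 2015). Here the second factor makes the resulting condition exact, as section 3 shows.

### 2.5 Proof of convergence

Consider nonnegative vectors $e=(u_1,\dots,u_{L-1},v_1,\dots,v_L)$, whose entries bound the errors in $x$ and $y$ at each height. Set $u_0=0$, and let

$$(\bar u_\ell,\bar v_\ell)=\begin{cases}(u_{\ell-1},\,v_{\ell+1})&\text{for the layered class},\\ (\max_{m<\ell}u_m,\ \max_{m>\ell}v_m)&\text{for the general class}.\end{cases}$$

Define $Me=(u',v')$ by

$$u'_\ell=\theta\bar u_\ell+(1-\theta)\bar v_\ell,\quad v'_\ell=(1-\theta)\bar u_\ell+\theta\bar v_\ell\quad(1\le\ell<L),\qquad v'_L=|s-1|\,\bar u_L.\tag{11}$$

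The map $M$ is continuous, monotone and positively homogeneous. Its *Perron root* is

$$\gamma=\inf\{\lambda>0:\ Me\le\lambda e\text{ for some strictly positive }e\}.\tag{12}$$

**Lemma 2.3 (Contraction).** *Suppose $e$ is strictly positive and $Me\le\lambda e$. Let $\|(x,y)\|_e$ be the largest of the ratios $|x_i|/u_\ell$ over hidden units and $|y_i|/v_\ell$ over non-input units, where $\ell$ is the height of $i$. Then $\Phi$ is $\lambda$-Lipschitz in this norm. Consequently, for every $\lambda>\gamma$,*

$$\|x^{(T)}-x^*\|\le C_\lambda\lambda^T\|x^*\|,\tag{13}$$

*where $C_\lambda$ does not depend on the network.*

*Proof.* A log-sum-exp changes by at most the largest change in its arguments. So if two states are at distance $d$, then at height $\ell$ their values of $A_i$ and $B_i$ differ by at most $d\bar u_\ell$ and $d\bar v_\ell$. By eqs. (8) and (11), their images differ by at most the corresponding entries of $d\,Me\le d\lambda e$.

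The initial state satisfies eq. (9) with $x=0$. Its $y$-coordinates are therefore within $(s+|s-1|)\|x^*\|$ of those of the fixed point. Iterating gives eq. (13). ∎

**Lemma 2.4 (Threshold).** *There is a nonzero $e\ge0$ with $Me=\gamma e$. Moreover, $\gamma-1$ and $\Gamma-1$ have the same sign.*

*Proof.* We use the following comparison. Suppose $f\ge0$ is nonzero and $f'$ is strictly positive, with $M^kf\ge\mu^kf$ and $M^kf'\le\lambda^kf'$ for some $k\ge1$ and $\mu,\lambda\ge0$. Then $\mu\le\lambda$. Indeed, after scaling so that $f\le f'$, monotonicity gives $\mu^{jk}f\le\lambda^{jk}f'$ for all $j$.

The existence of $e$ is standard. For $\eta>0$, apply Brouwer's theorem on the simplex to the normalization of $e\mapsto Me+\eta\mathbf1$. It gives a strictly positive $e_\eta$ with $Me_\eta+\eta\mathbf1=\gamma_\eta e_\eta$, so $\gamma_\eta\ge\gamma$. A subsequential limit as $\eta\to0$ is an eigenvector with eigenvalue at least $\gamma$. By the comparison, this eigenvalue equals $\gamma$.

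Next define a strictly positive vector $h$ by setting $v_L=1$ and, for $1\le\ell<L$,

$$(u_\ell,v_\ell)=\begin{cases}\Big(\dfrac{\ell}{L-1+s},\ \dfrac{\ell-1+s}{L-1+s}\Big)&\text{for the layered class},\\[2mm] \big(1-\theta^\ell,\ 1-(1-\theta)\theta^{\ell-1}\big)&\text{for the general class}.\end{cases}$$

In the general case $\bar u_\ell=u_{\ell-1}$ and $\bar v_\ell=1$. In both cases, substitution shows that $Mh$ agrees with $h$ except that its last coordinate is $\Gamma$. If $\Gamma=1$, it follows that $\gamma=1$.

Suppose $\Gamma<1$. Then $M^th$ is nonincreasing in $t$, and $v_L$ drops strictly at the first step. Once every $v_m$ with $m>\ell$ has dropped, so has $\bar v_\ell$, and then $u_\ell$ and $v_\ell$ have dropped one step later. Hence $M^Lh\le\mu^Lh$ for some $\mu<1$. Comparison with the eigenvector gives $\gamma\le\mu$.

If $\Gamma>1$, the same induction with inequalities reversed gives $M^Lh\ge\mu^Lh$ for some $\mu>1$. Comparison with the vectors in eq. (12) gives $\gamma\ge\mu$. ∎

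*Proof of Theorem 2.1.* By Lemma 2.4 we may choose $\lambda\in(\gamma,1)$ and a strictly positive $e$ with $Me\le\lambda e$. Part (a) is eq. (13).

For (b), let $\xi_0$ be the initial state. By eq. (10), the first update changes $x_i$ by $R_i(W)/(p+q)$. By eqs. (8–9), it changes $y_i$ by $s$ times this amount at hidden units, and not at all at outputs. The fixed point of a $\lambda$-contraction lies within $\|\Phi\xi_0-\xi_0\|_e/(1-\lambda)$ of $\xi_0$, which proves (b).

For (c), rescale $W'$ by $x^*(W)$. The result has optimal gauge $x^*(W')-x^*(W)$, and by eq. (5) its imbalance is at most $2\max(p,q)\eta$. Now apply (b).

The last claim follows from (a), (b) and eq. (5), since a gauge error of size $d$ is a $2d$-perturbation. ∎

## 3 Lower bounds

Section 3.1 gives an explicit layered network that amplifies disturbances. Section 3.2 shows that the rate $\gamma$ cannot be improved in either class, and section 3.3 evaluates this rate when $p=q$. Section 3.4 reviews other work on locality.

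### 3.1 A chain of amplifiers

**Theorem 3.1 (Long-Range Dependence).** *Suppose $(q/p-2)(L-2)>2$, and let $\delta>0$. There are constants $c,C>0$, depending only on $p,q,L,\delta$, such that for all large $n$ the following hold among layered networks of depth $L$ with at most $n$ units.*

*(a) Any local algorithm that always returns a $\delta$-balanced rescaling needs at least $cn$ rounds. This holds even if only one hidden unit is initially unbalanced and $\|R\|\le C$.*

*(b) In some balanced network, changing one weight by a relative amount at most $e^{-cn}$ and then rebalancing changes another weight by a factor of at least two.*

*(c) In some balanced network with all nonzero weights in $[1,2]$, changing weights by relative amounts at most $n^{-c}$ and then rebalancing changes a weight by a factor of at least two.*

The hypothesis implies $s>2$. Put $\kappa=p+q/(L-1)$, so that the layered gain is $\Gamma=(q-p)/\kappa>1$.

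**The network.** Let $N\ge1$ and $0<\epsilon\le1$. For $t=0,\dots,N$, let $P_t$ be a path from its own input through $L-1$ hidden units, the last of which is $j_t$. There are outputs $k_0,\dots,k_{N+1}$, and $j_t$ feeds $k_t$ and $k_{t+1}$:

```
 k0      k1      k2      k3     ...    outputs
   \    /  \    /  \    /
     j0      j1      j2         ...    height L-1
     |       |       |
     P0      P1      P2         ...    paths from the inputs
```

The network has $(N+1)(L+1)+1$ units. Assign flow $\epsilon^{2t}$ to $j_t\to k_t$, flow $\epsilon^{2t+1}$ to $j_t\to k_{t+1}$, and flow $(1+\epsilon)\epsilon^{2t}$ to each edge of $P_t$.

As in Saul (2023, Lemma 3.6), these flows are realized by the weights $W_{ij}=(V_{ij}/\rho_i)^{1/p}\rho_i^{1/q}$, where $\rho_i=\sum_jV_{ij}$. They are conserved at hidden units, so $W$ is balanced. For a vector $\eta$, let $W(\eta)$ be obtained by multiplying the first weight of each $P_t$ by $e^{\eta_t}$.

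**Reduction to one variable per path.** Write $z_t=x_{j_t}$. Given $z_t$, the product of the weights on $P_t$ is fixed, and the sum of their $q$th powers is least when they are equal. Minimizing $q^{-1}\|W(\eta)^x\|^q_{p,q}$ over the other coordinates therefore leaves

$$F_\eta(z)=\frac{L-1}{q}\sum_{t=0}^NI_t+\frac1q\sum_{t=0}^{N+1}\rho_{k_t}S_t^{\,s},\qquad I_t=(1+\epsilon)\epsilon^{2t}e^{q(z_t+\eta_t)/(L-1)}.\tag{14}$$

Here $\rho_{k_t}$ is evaluated at $W$, and

$$S_0=e^{-pz_0},\qquad S_t=\frac{e^{-pz_{t-1}}+\epsilon e^{-pz_t}}{1+\epsilon}\quad(1\le t\le N),\qquad S_{N+1}=e^{-pz_N}.$$

The function $F_\eta$ is strictly convex. Its derivative in $z_t$ is $I_t-O_t$, where $O_t=\epsilon^{2t}e^{-pz_t}(S_t^{s-1}+\epsilon S_{t+1}^{s-1})$ is the outflow of $j_t$. Define

$$J_t=\log\frac{O_t}{I_t}=G_t-\kappa z_t-\frac{q\,\eta_t}{L-1},\qquad G_t=\log\frac{S_t^{s-1}+\epsilon S_{t+1}^{s-1}}{1+\epsilon}.\tag{15}$$

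At $\epsilon=0$ we have $G_t=-(q-p)z_{t-1}$, with the convention $z_{-1}=z_0$. In this limit, an unperturbed path with $t\ge1$ is balanced when $z_t=-\Gamma z_{t-1}$. The next lemma shows that amplification survives for a fixed $\epsilon>0$, however long the chain.

**Lemma 3.2 (Amplification).** *Let $\Delta>0$ and $c_0=(\sqrt\Gamma-1)/2$. There is an $\epsilon>0$, independent of $N$, with the following property. Let $\sigma=\pm1$, $1\le g\le\sqrt\Gamma$ and $w_t=\Delta g^{t-N}$. If*

$$\sigma\eta_0\le-(L+1)w_0\qquad\text{and}\qquad|\eta_t|\le c_0w_t\quad(t\ge1),$$

*then the minimizer of $F_\eta$ satisfies $\sigma(-1)^tz_t\ge w_t$ for all $t$.*

*Proof.* The expression $G_t+(q-p)z_{t-1}$ is one of three fixed smooth functions, according as $t=0$, $0<t<N$ or $t=N$. Each vanishes when $\epsilon=0$ and when $z=0$. Hence there is a constant $K=K(p,q,\Delta)$ such that, for $\|z\|\le\Delta$ and $\epsilon\le1$,

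$$|G_t+(q-p)z_{t-1}|\le K\epsilon\max_{|t'-t|\le1}|z_{t'}|.$$

Choose $\epsilon$ so that $K\epsilon\sqrt\Gamma\le\min\big(\kappa c_0,\ q/(L-1)\big)$.

Change variables to $\zeta_t=\sigma(-1)^tz_t$, and evaluate eq. (15) at $\zeta=w$. For $t\ge1$, using $q/(L-1)\le\kappa$,

$$\sigma(-1)^tJ_t\ \ge\ (q-p)w_{t-1}-\kappa w_t-2\kappa c_0w_t\ =\ \kappa w_t\big(\Gamma/g-\sqrt\Gamma\big)\ \ge\ 0.$$

For $t=0$, using $q-p+\kappa=qL/(L-1)$,

$$\sigma J_0\ \ge\ \frac q{L-1}\big(-(L+1)w_0-\sigma\eta_0\big)\ \ge\ 0.$$

Thus $\partial F_\eta/\partial\zeta_t\le0$ at $w$ for every $t$.

We finish with the lattice argument of Topkis (1978). Only consecutive variables interact in $F_\eta$. Since $s>1$, the outflow $O_t$ decreases in $z_{t-1}$, so the mixed partial derivatives in $z$ are nonnegative. Those in $\zeta$ are therefore nonpositive, and $F_\eta$ is submodular in $\zeta$. For the minimizer $\zeta^*$, this gives

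$$F_\eta(\zeta^*\vee w)+F_\eta(\zeta^*\wedge w)\le F_\eta(\zeta^*)+F_\eta(w),$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Convexity and the sign of the gradient at $w$ give $F_\eta(\zeta^*\wedge w)\ge F_\eta(w)$. So $\zeta^*\vee w$ is also a minimizer, and uniqueness yields $\zeta^*\ge w$. ∎

*Proof of Theorem 3.1.* (a) Suppose $W(\eta)^x$ is $\delta$-balanced, and let $z_t=x_{j_t}$. List the $L-1$ flows on $P_t$, followed by $O_t$. Consecutive entries differ by a factor of at most $e^\delta$, and the first $L-1$ have geometric mean $I_t$. Hence $|J_t|\le L\delta/2$.

By eq. (15), $z$ is then the exact minimizer of $F_{\eta'}$, where $\eta'_t=\eta_t+(L-1)J_t/q$. Note that $\|\eta'-\eta\|\le L^2\delta$.

Take $\Delta=L^2\delta/c_0$ and $g=1$. For $\sigma=\pm1$, consider the network with $\eta_0=-\sigma\big((L+1)\Delta+L^2\delta\big)$ and all other $\eta_t=0$. Only the first hidden unit of $P_0$ is unbalanced, and its imbalance is $-q\eta_0$. Applying Lemma 3.2 to $\eta'$ shows that every $\delta$-balancing gauge has $\sigma(-1)^Nz_N\ge\Delta$.

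The two networks thus require opposite signs at $j_N$. They differ on one edge, whose endpoints are at distance at least $2N$ from $j_N$. An algorithm with fewer than $2N$ rounds fails on one of them, and we may take $N=\Omega(n)$.

(b) Take $\Delta=(L-1)\log2$, $g=\sqrt\Gamma$ and $\sigma=1$. Let $\eta_0=-(L+1)\Delta\Gamma^{-N/2}$ and all other $\eta_t=0$. Lemma 3.2 gives $|z_N|\ge\Delta$. Rebalancing multiplies each weight on $P_N$ by $e^{z_N/(L-1)}$, which is at least $2$ or at most $1/2$.

(c) We trade the range of the weights for width. In the network $W$ of part (b), let $w_{\min}$ be the least nonzero weight. On each edge put $m_{ij}=\lfloor(W_{ij}/w_{\min})^p\rfloor$, and let $D=\max m_{ij}$. Since $\epsilon$ is fixed, $D=e^{O(N)}$.

Replace every unit by $D$ copies. Replace each edge $j\to i$ by an $m_{ij}$-regular bipartite graph between the copies, with weights $W_{ij}m_{ij}^{-1/p}/w_{\min}$. These weights lie in $[1,2]$. Lift $W(\eta)$ in the same way, using the same graphs and divisors.

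Lifting commutes with rescaling, and by eqs. (3–4) each copy has the imbalance of its original. By uniqueness, the optimal gauge of a lift is the lift of the optimal gauge. The factor of two in part (b) therefore persists. The lift has $e^{O(N)}$ units, so we may take $N=\Omega(\log n)$, which makes $|\eta_0|=n^{-\Omega(1)}$. ∎

A little global information does not defeat the argument in part (a). Suppose every unit receives the same $b$ bits, computed from the entire network. Take $b+1$ disjoint chains. Two of the $2^{b+1}$ choices of signs produce the same message, and the argument applies to a chain on which they differ.

### 3.2 Optimal rates

Fix either class and $\Delta>0$. Define the best worst-case error after $T$ rounds by

$$\mathcal E_T=\inf_{\hat x}\ \sup_{W:\ \|x^*(W)\|\le\Delta}\ \frac{\|\hat x(W)-x^*(W)\|}{\Delta}.$$

The infimum is over $T$-round local algorithms, and the supremum is over networks of all sizes in the class. Doing nothing shows that $\mathcal E_T\le1$.

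**Theorem 3.3 (Minimax Rate).** *For all $p,q,L,T$ and every $\lambda>\gamma$,*

$$\min(1,\gamma^{T+1})\ \le\ \mathcal E_T\ \le\ \min(1,C_\lambda\lambda^T).$$

*If $\Gamma<1$, then $\mathcal E_T^{1/T}\to\gamma<1$, and Algorithm 1 attains this rate. If $\Gamma\ge1$, then $\mathcal E_T=1$ for every $T$.*

*Proof.* The upper bound follows from eq. (13), and the final two statements follow from the bounds and Lemma 2.4. For the lower bound we may assume $\gamma>0$. We build a network whose optimal gauge carries out the recursion (11), one stage at a time.

Let $e=(u,v)$ be the eigenvector of Lemma 2.4. If $u$ were zero, eq. (11) would force $v_L,v_{L-1},\dots,v_1$ to vanish in turn. So we may normalize $\max_\ell u_\ell=1$. Choose heights $\ell^-<\ell$ and, for $\ell<L$, $\ell^+>\ell$ such that $u_{\ell^-}=\bar u_\ell$ and $v_{\ell^+}=\bar v_\ell$. In the layered class, take $\ell^\pm=\ell\pm1$.

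*Stages $1$ to $N$.* Let $N=T+1$. Create a unit $(t,\ell,\sigma)$ of height $\ell$ for each stage $0\le t\le N$, each $0\le\ell\le L$ and each $\sigma=\pm1$. For $t\ge1$, add the following edges.

- A hidden unit $i=(t,\ell,\sigma)$ receives an edge of weight $\epsilon^{t/q}$ from $i^-=(t-1,\ell^-,\sigma)$. It sends an edge of weight $\epsilon^{1/p+(t-1)/q}$ to $i^+=(t-1,\ell^+,\sigma)$.
- An output $i=(t,L,\sigma)$ receives an edge of weight $\epsilon^{t/q}$ from $i^-=(t-1,L^-,\sigma')$. Here $\sigma'=\sigma$ if $s\le1$, and $\sigma'=-\sigma$ otherwise.

*Stage $0$.* Let $\omega$ be a real parameter, and set $u_L=0$. Place each non-input unit $i=(0,\ell,\sigma)$ on its own input-to-output path of $L$ edges, whose other units are new and also belong to stage $0$. Give every edge of this path the weight $\exp(r)$, where

$$(s-1)r=\sigma\omega(v_\ell-u_\ell).$$

If $s=1$, eq. (11) gives $v_\ell=u_\ell$, and we take $r=0$. Finally, if $i$ is hidden, rescale its two path edges by the gauge $x_i=-\sigma\omega u_\ell$.

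On this path in isolation, the optimal gauge undoes the rescaling, and then $x_i-A_i=r$. By Proposition 2.2, the unique fixed point on the path has $x_i=\sigma\omega u_\ell$ and $y_i=\sigma\omega v_\ell$, with $x=0$ at the other units.

*The limit $\epsilon\to0$.* For a unit at stage $t$, put

$$\tilde A_i=A_i+\tfrac tq\log\epsilon,\qquad\tilde B_i=B_i-\tfrac tp\log\epsilon,\qquad\tilde y_i=y_i-\big(\tfrac tp-\tfrac tq\big)\log\epsilon.$$

These shifts cancel in eq. (8), so the fixed-point equations keep their form. For $t\ge1$, eq. (7) becomes

$$e^{-p\tilde A_i}=e^{-px_{i^-}}+\epsilon\sum_je^{-px_j},\qquad e^{p\tilde B_i}=e^{p\tilde y_{i^+}}+\epsilon\sum_ke^{p\tilde y_k},$$

where $j$ and $k$ range over the in-neighbors and out-neighbors of $i$ at stage $t+1$. At stage $0$ the same formulas hold, with the leading terms supplied by the path edges.

This system extends smoothly to $\epsilon=0$, where it is affine. There, stage $0$ consists of isolated paths, and each later stage is an explicit function of the one before. So the solution is unique. By induction and $Me=\gamma e$, its values at $(t,\ell,\sigma)$ are

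$$x=\sigma\omega\gamma^tu_\ell,\qquad\tilde y=\sigma\omega\gamma^tv_\ell.\tag{16}$$

At outputs, the induction uses $(1-s)\sigma'=|s-1|\sigma$.

A square affine system with a unique solution has an invertible Jacobian. By the implicit function theorem, for small $\epsilon>0$ there is a solution that tends to eq. (16) as $\epsilon\to0$. By Proposition 2.2, its $x$-part is $x^*$.

*Two indistinguishable networks.* Fix $\mu\in(0,1)$ and take $\omega=\pm\mu\Delta/\max(1,\gamma^N)$. For small $\epsilon$, both networks satisfy $\|x^*\|\le\Delta$. At a unit $(N,\ell,+1)$ with $u_\ell=1$, their optimal gauges tend to $\pm\mu\Delta\min(1,\gamma^N)$.

The two networks differ only on edges inside stage $0$, and no edge changes the stage by more than one. A $T$-round algorithm therefore returns the same value at this unit on both. Its error on one of them is at least half the difference of the two optimal values. Letting $\epsilon\to0$ and then $\mu\to1$ completes the proof. ∎

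### 3.3 Rates for the $\ell_p$-norm

When $p=q$, both classes lie below the threshold, but their optimal rates are far apart.

**Corollary 3.4 (Cost of Skip Connections).** *Let $p=q$. For the layered class, $\gamma=\cos(\pi/L)$. For the general class with even depth $L=2m$,*

$$2^{-m-1}\le1-\gamma\le\frac1{2^m-1}.$$

*Thus any local algorithm needs $\Omega(L^2)$ rounds to halve the worst-case error in the first case, and $\Omega(2^{L/2})$ rounds in the second.*

*Proof.* Here $\theta=1/2$ and $v_L'=0$. We apply $M$ to vectors with $u_\ell=v_\ell=f_\ell$ and $f_0=f_L=0$.

In the layered class, $f_\ell=\sin(\pi\ell/L)$ is an eigenvector with eigenvalue $\cos(\pi/L)$.

In the general class, take $f_\ell=1-2^{-\min(\ell,L-\ell)}$. Then $M$ lowers $f_m$ by $2^{-m}$ and every other interior entry by $2^{-m-1}$. Each relative decrease lies between $2^{-m-1}$ and $1/(2^m-1)$.

The comparison in Lemma 2.4 now gives the lower bounds on $\gamma$. For the upper bounds, replace $v_L=0$ by a small positive number, apply eq. (12), and let that number tend to zero. The bounds on rounds follow from Theorem 3.3. ∎

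So the simultaneous ENorm update has the optimal worst-case rate when $p=q$. Momentum may help on a particular network, but it cannot improve this rate uniformly over networks of a given depth.

### 3.4 Other related work

Moallemi & Van Roy (2007) used scaled diagonal dominance as a sufficient condition for message passing to solve convex programs. Rebeschini & Tatikonda (2019) defined correlation in optimization through the sensitivity of minimizers, and proved its decay for network flows on expanders. We share their view of locality as a property of the problem. For weight balancing, we obtain a condition that is both necessary and sufficient, together with the exact rate. The use of two locally indistinguishable instances is standard in distributed computing.

## 4 Discussion

MinNorm converges for every $p$ and $q$ and every feedforward architecture. We have shown that its two extensions of earlier work carry worst-case costs that no local algorithm avoids. Skip connections can make the number of rounds exponential in the depth. Taking $q>2p$ in a sufficiently deep network makes it depend on the width.

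These lower bounds concern accuracy at every unit, which is what MinNorm's stopping test demands. They do not prevent fast approximation of the minimum value of the norm, since the distant units in our examples contribute little to it. The bounds on rounds also need graphs of large diameter, so they say little about fully connected networks. The sensitivity in Theorem 3.1(b) does extend to such networks, by continuity of the minimizer, if the absent weights are filled in with sufficiently small values.

Saul (2023) asked whether balanced weights could serve as a canonical representation, for instance in pruning or compression. Theorem 2.1(c) shows that this representation is uniformly stable below the threshold. Theorem 3.1 shows that for layered networks strictly above it, the representation is unstable however it is computed.

The analysis also suggests a remedy. Suppose each output's term $\rho_k/q$ in the objective is replaced by $\frac1p\sum_j|W_{kj}|^p$. The output rule in eq. (8) becomes $y_k'=0$, the gain vanishes, and the contraction argument applies for all $p$ and $q$.

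Several questions remain open. At $\Gamma=1$ the optimal gauge cannot be approximated locally, but we have not determined the cost of reaching $\delta$-balance there. We do not know the best exponent in Theorem 3.1(c). Nor do we know whether trained networks ever contain long chains of amplifiers.
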